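# On the Number of Symmetric Fix-Free Codes Needed to Serve Every Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric fix-free code is a prefix condition code made up of palindromes. Computations show that few codelength sequences are optimal when the number $n$ of codewords is small, and it has been proposed to keep the optimal codes in a table. We ask how many binary codes a table must hold if every memoryless source is to find one within $\epsilon$ bits per symbol of its optimal symmetric fix-free code. For each $\epsilon>0$ the answer is bounded independently of $n$, which is false for ordinary prefix condition codes. We determine the logarithm of the least table size asymptotically as $n\to\infty$ and $\epsilon\to0$. For $n\ge\epsilon^{-3/2}$ it is $(127/154+o(1))\log_2^2(1/\epsilon)$. We also show that the number of optimal codelength sequences is $n^{(9/14+o(1))\log_2n}$.

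## 1. Introduction

A message encoded with a fix-free code can be parsed from either end, which limits the damage done by channel errors. *Symmetric* fix-free codes [13] obtain this property by using only palindromes, so one decoder works in both directions. They are harder to optimize than Huffman codes because the Kraft inequality does not characterize their codeword lengths. Optimal codes have been found by satisfiability and branch-and-bound methods [10], [1], [11] and by $A^*$ search [6]. The paper [12] generates all of them from one root code by repeatedly replacing a codeword with its neighboring palindromes.

A sorted length sequence of a symmetric fix-free code is *optimal* if it minimizes the average codeword length for some source with positive probabilities. It is *dominant* if no other such code has a different length sequence with all partial sums at most as large. For $n=30$ there are only 46 dominant sequences [1], [11], [12], whereas there are millions of Huffman sequences, whose number grows exponentially [2]. For this reason [12] suggests, for moderate $n$, storing the optimal codes and selecting the best one for each source. To our knowledge the published evidence about the size of this table is only numerical.

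We ask how large the table has to be when a small penalty is tolerated. A source is a probability vector $p_1\ge\dots\ge p_n\ge0$ with $n\ge3$, and the *cost* of a code with lengths $l_1\le l_2\le\cdots$ is $\sum_ip_il_i$. Let $M(n,\epsilon)$ be the least size of a table of binary symmetric fix-free codes with $n$ words which contains, for every source, a code whose cost is within $\epsilon$ of the minimum over all such codes. The closest questions we know of concern ordinary codes: the best single code for ordered probabilities [8], [9], and coverings in divergence [14]. For ordinary prefix condition codes the table must grow with $n$ for every fixed $\epsilon$ (see the appendix). For symmetric fix-free codes it stops growing.

Logarithms are to base 2. Let $\phi$ be the piecewise linear function which has the vertices
$$(0,0),\quad(1,\tfrac12),\quad(\tfrac87,\tfrac27),\quad(2,\tfrac12),\quad(\tfrac{24}{11},\tfrac3{11}),\quad(3,0)$$
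and vanishes after 3. Then $\int_0^2\phi=9/14$ and $\int_0^3\phi=127/154$.

**Theorem 1.** *Let $\nu=\log n$ and $\mu=\min\{\nu,\log(1/\epsilon)\}$, with $\mu=\nu$ if $\epsilon=0$. As $\mu\to\infty$, uniformly in $n$ and $\epsilon$,*
$$\log M(n,\epsilon)=(1+o(1))\,\mu^2\int_0^{2\nu/\mu}\phi(t)\,dt .$$

**Corollary 2.**

(a) *For every $\epsilon>0$, $\sup_nM(n,\epsilon)$ is finite. As $\epsilon\to0$ its logarithm is $(127/154+o(1))\log^2(1/\epsilon)$, and so is $\log M(n,\epsilon)$ for all $n\ge\epsilon^{-3/2}$.*

(b) *The numbers of optimal and of dominant length sequences with $n$ terms are both $n^{(9/14+o(1))\log n}$.*

These results are asymptotic, and the constants in the proofs are too large to say anything about small $n$. Part (b) does not decide the question in [12] of whether every dominant sequence is optimal.

Our starting point is the replacement operation of [12]. Section 2 describes its effect by a functional equation of the kind used to count words with prescribed borders or palindromic prefixes [7], [5], [4]. Section 3 proves the upper bounds by showing that the numbers of codewords of each length nearly satisfy a linear recurrence. Section 4 constructs sources which give the matching lower bound.

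## 2. Preliminaries

From now on a *code* is a finite or infinite set of nonempty binary palindromes satisfying the prefix condition. A source uses its $n$ shortest words. For a code $C$, let $a_j$ be the number of words of length $j$, and put $A_j=\sum_{i\le j}a_i$ and $C(z)=\sum_ja_jz^j$. Primes refer to a second code $C'$. We write $x^+=\max\{x,0\}$ and $p_i=0$ for $i>n$.

With $T(x)=\sum_{i>x}p_i$, the cost of $C$ is $\sum_{j\ge0}T(A_j)$. We call $T(A'_j)-T(A_j)$ the *loss at $j$* in passing from $C$ to $C'$. It is at most
$$(A_j-A_j')^+\,p_{A'_j+1}.\tag{1}$$
If $S\subseteq C$ consists of words of length at most $j$ and $A'_j\ge A_j-|S|$, then the loss at $j$ is at most the sum of the $|S|$ smallest of $p_1,\dots,p_{A_j}$. It is therefore also at most
$$\sum_{w\in S}p_{A_{|w|-1}+1}.\tag{2}$$

Let $\sigma$ be a palindrome of length $\ell\ge1$. An *extension* of $\sigma$ is a palindrome having $\sigma$ as a proper prefix. As in [12], $\mathcal N(\sigma)$ is the set of extensions whose longest proper palindromic prefix is $\sigma$. Let $N(z)=N_\sigma(z)$ count $\mathcal N(\sigma)$ by length, and let $B(\sigma)$ be the set of lengths of the nonempty proper palindromic prefixes of $\sigma$.

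A prefix of a palindrome is a palindrome exactly when it is also a suffix. Hence an extension of length $\ell+q$ has period $q$. There is one extension of length $2\ell-b$ for each $b\in B(\sigma)$, and the other extensions are the words $\sigma\theta\sigma$ with $\theta$ a possibly empty palindrome. In particular, at most $\max\{1,2^{\lceil j/2\rceil-\ell}\}$ extensions have length $j$. Put
$$P(z)=\sum_{j\ge0}2^{\lceil j/2\rceil}z^j=\frac{1+2z}{1-2z^2},\qquad R(z)=P(z)+\sum_{b\in B(\sigma)}z^{-b},\qquad Q(z)=R(z)+z^{-\ell}.$$
Then $z^{2\ell}R(z)$ counts the extensions of $\sigma$.

**Lemma 3.** *We have $N(z)+Q(z)N(z^2)=z^{2\ell}R(z)$. Thus $N$ depends only on $\ell$ and $B(\sigma)$, and*
$$N(z)=z^{2\ell}R(z)-z^{4\ell}Q(z)R(z^2)+Q(z)Q(z^2)N(z^4).\tag{3}$$
*If $\ell\ge2$, $\beta=|B(\sigma)|+1$ and $j\ge2\ell+16+4\log\beta$, then $\mathcal N(\sigma)$ has at least $2^{j/2-\ell-4}$ words of length $j$.*

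*Proof:* Every extension of $\sigma$ equals or extends exactly one $\tau\in\mathcal N(\sigma)$, and $B(\tau)=B(\sigma)\cup\{\ell\}$. This gives the equation, and one iteration gives (3).

Let $\ell\ge2$ and $\lambda=2^{-\ell}R(1/2)=2^{2-\ell}+\sum_{b\in B(\sigma)}2^{b-\ell}$. At $z=1/2$ the equation reads
$$2^\ell N(1/2)=\lambda-(1+\lambda)4^\ell N(1/4).$$
If $\ell-1\notin B(\sigma)$, then $\ell\ge3$ and $\lambda\le3/4$. Otherwise $\lambda\le3/2$ and $4^\ell N(1/4)\ge1/4$. In both cases $2^\ell N(1/2)\le7/8$. With $y=j/2-\ell\ge0$, comparison of coefficients gives
$$[z^j]N\ge2^{\lceil j/2\rceil}\bigl(2^{-\ell}-N(1/2)\bigr)-\sum_{b\in B(\sigma)\cup\{\ell\}}[z^{(j+b)/2}]N\ge2^{y-3}-\beta2^{y/2}.$$
This is at least $2^{y-4}$ in the stated range. ∎

Let $s_k=10^{k-2}1$ for $k\ge2$, and let $\bar s_k$ be its bitwise complement. These words make up $\mathcal N(1)$ and $\mathcal N(0)$. A *$k$-word* is a palindrome of length at least $k$ which begins with $10^{k-2}$ or $01^{k-2}$. Let $h(\sigma)$ be the least $H$ such that $\sigma$ has two extensions of length at most $H$, neither a prefix of the other. The words $\sigma0\sigma$ and $\sigma1\sigma$ show that $h(\sigma)\le2|\sigma|+1$.

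**Lemma 4.** *With absolute implied constants, the following hold for the $k$-words of length $\ell$.*

(a) *There are $O(1+2^{\ell/2-k})$ of them.*

(b) *For $q\le\ell$, $O(2^{(q-k)/2})$ of them have period $q$, and none does if $q\le k-2$.*

(c) *$O(\ell^22^{H-3\ell/2-k/2})$ of them satisfy $h(\sigma)\le H$.*

*Proof:* A $k$-word is determined by its first $\lceil\ell/2\rceil$ bits, and its first bit determines the next $k-2$. This gives (a) and excludes periods $q\le k-2$. A palindrome of period $q$ is a function on the orbits of $i\mapsto\ell+1-i$ modulo $q$. There are at most $q/2+1$ orbits, and for $q\ge k-1$ the first $k-1$ positions meet at least $(k-1)/2$ of them. This gives (b).

If $H\ge2\ell$, then (c) follows from (b) with $q=\ell$. Otherwise the two extensions have lengths $\ell+q<\ell+q'\le H$, and $q,q'$ are periods of $\sigma$. Let $g=\gcd(q,q')$. The theorem of Fine and Wilf [3] states that a word with these periods and length at least $q+q'-g$ has period $g$. That would make one extension a prefix of the other, so $q+q'-\ell>g$.

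Join the positions in $\{1,\dots,\ell\}$ which differ by $q$ or $q'$. This graph arises from the cycles of $i\mapsto i+q$ modulo $q+q'$ by deleting more than $g$ consecutive residues, which breaks every cycle. It has $2\ell-q-q'$ edges and so consists of $q+q'-\ell$ paths. Reversal permutes the paths. A path mapped to itself contains a vertex or an edge mapped to itself, so there are at most three such paths. Hence at most $2^{(q+q'-\ell+3)/2}$ palindromes have both periods.

Finally, the prefix of $\sigma$ of length $\ell-q\ge2$ is a $k$-word with period $q'-q$, so $q'-q\ge k-1$. Thus $q+q'\le2(H-\ell)-k+1$, and summing over $q,q'$ proves (c). ∎

A *prefix set* $X$ is a finite nonempty set of nonempty palindromes which is closed under taking nonempty palindromic prefixes. Start from $\{0,1\}$ and replace each $\sigma\in X$ by $\mathcal N(\sigma)$, in order of length. The result is an infinite code $C(X)$ with generating function
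$$2z+\sum_{\sigma\in X}\bigl(N_\sigma(z)-z^{|\sigma|}\bigr).\tag{4}$$
A finite code with at least three words is contained in $C(X)$, where $X$ consists of the nonempty proper palindromic prefixes of its words. Apart from the word 1, this is the set $C^{\rm prefix}$ of [12].

The *order* $k$ of $X$ is the least length greater than 1 of a word in $X$, with $k=\infty$ if there is none. If $k$ is finite, then $X$ contains $s_k$ or $\bar s_k$, and all of its words of length greater than 1 are $k$-words. To *truncate* $X$ at $m$ is to discard its words of length at least $m$. To *delete* $\sigma$ is to discard $\sigma$ and its extensions.

**Lemma 5.** *Let $X$ have finite order $k$, let $m>k$, and let $A_j$ refer to $C(X)$.*

(a) *If all words of $X$ are shorter than $m$, then $A_j+1\ge2^{j/2-k-10}$ for $j\ge m$, and $\sum_{j\ge m}2^{j/2-k}p_{A_j+1}=O(1)$.*

(b) *Truncation at $m$ leaves $A_j$ unchanged for $j<m$, and its positive losses sum to $O(2^{(k-m)/2})$.*

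(c) *Deleting a word $\sigma\in X$ longer than $k$ raises $A_{|\sigma|}$ by one. It lowers $A_j$ by at most the number of extensions of $\sigma$ in $C(X)$ with lengths in $[h(\sigma),j]$.*

*Proof:* The first claim of (a) is trivial for $j<2k+20$. For larger $j$, apply Lemma 3 to $s_k$ or $\bar s_k$, with $\beta=2$. For $y_j=2^{j/2-k-10}$ we have $\sum_j(y_j-y_{j-1})p_{\lceil y_j\rceil}\le\int_0^\infty p_{\lceil y\rceil}dy=1$, which gives the second claim.

A codeword of length $i$ lost in truncation is a $k$-word with a period at most $i-m$. Lemma 4(b) gives $A_j-A'_j\le O(2^{(j-m-k)/2})$. Now (b) follows from (1) and from (a) for the truncated set.

Deletion replaces the codewords extending $\sigma$ by $\sigma$ itself. At most one of them is shorter than $h(\sigma)$, which proves (c). ∎

Put $L_k=2k+\lceil2\nu\rceil+22$. Call $X$ *reduced* if $h(\sigma)<L_k$ for all $\sigma\in X$ longer than $k$. By Lemma 5(a), a reduced set has $A_j\ge n$ for $j\ge L_k$. A set which is not reduced can be made smaller without changing its order or decreasing any $\min\{A_j,n\}$: truncate at $L_k$ if this discards a word, and otherwise delete a word longer than $k$ with $h(\sigma)\ge L_k$.

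## 3. Small Tables of Symmetric Fix-Free Codes

Let $\Pi(z)=(1-2z^2)(1-2z^4)$. For the code $C(X)$ define
$$e_j=[z^j]\,\Pi(z)C(z)=a_j-2a_{j-2}-2a_{j-4}+4a_{j-6}.$$
Thus $e_j$ is the error in predicting $a_j$ from earlier terms. We will bound it using
$$\psi_K(t)=\max\Bigl\{0,\ \tfrac t6,\ \min\{\tfrac t4,\,2K-\tfrac{3t}4\},\ \min\{\tfrac t2,\,2K-\tfrac{3t}2\}\Bigr\}.$$
For $t\ge0$ the successive pieces are $t/2$, $2K-3t/2$, $t/4$, $2K-3t/4$ and $t/6$, with breaks at $K$, $8K/7$, $2K$ and $24K/11$. Note that $\int_0^{2K}\psi_K=9K^2/14$ and $\phi(t)=(\psi_1(t)-(t/2-1)^+)^+$.

Let $X$ have finite order $k$, and let $x_\ell$ be its number of words of length $\ell$. For $\sigma\in X$ longer than $k$, put $\omega(\sigma)=h(\sigma)/2-k$. Call $\sigma$ *regular* if $\omega(\sigma)\ge\frac78(|\sigma|-2k)$, and *irregular* otherwise.

**Lemma 6.** *Let $K\ge1$. Suppose that all words of $X$ have length at most $2k+2K$ and that $\omega(\sigma)\le K$ for all regular $\sigma$. Then for $j=2k+t\ge1$,*
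$$|e_j|=O\bigl(j^32^{\psi_K(t)}\bigr)\qquad\text{and}\qquad|e_j|=O\bigl(j^32^{t^+/4}+x_{j-6}+\dots+x_j\bigr).$$

*Proof:* By Lemma 4(c), the number of words of length $\ell=2k+u$ with $\omega(\sigma)\le w$ is
$$O\bigl(\ell^22^{2w-3(u+k)/2}\bigr).\tag{5}$$
For regular words we may take $w=K$. Taking $w=7u/8$ shows that there are $O(\ell^22^{u/4})$ irregular words.

Multiply (4) by $\Pi$. The term $2z$ and the words of length 1 contribute $O(1)$ to $e_j$. The terms $z^{|\sigma|}$ contribute $O(x_{j-6}+\dots+x_j)$. This is $O(j^22^{\psi_K(t)})$ by Lemma 4(a), (5) and $u\le2K$.

It remains to treat $\Pi N_\sigma$ for words of length $\ell=2k+u\ge k$. Let $\pi$ be the least period of $\sigma$. The Laurent polynomials $\tilde R=(1-2z^2)R$ and $\tilde Q=(1-2z^2)Q$ have bounded coefficients, with exponents in $[\pi-\ell,1]$ and $[-\ell,1]$ respectively. By (3),
$$\Pi N=(1-2z^4)z^{2\ell}\tilde R(z)-z^{4\ell}\tilde Q(z)\tilde R(z^2)+\tilde Q(z)\tilde Q(z^2)N(z^4).$$

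The first term has bounded coefficients and affects $z^j$ only if $\ell+\pi\le j\le2\ell+5$. Then $\pi\le t-u$ and $u+k\ge(t-5)/2$. For each $\ell$, Lemma 4(b) allows $O(2^{(t-u-k)/2})=O(2^{t/4})$ such words. By (5), $O(j^22^{2K-3t/4})$ of them are regular. Since $\min\{u/4,(t-u)/2\}\le t/6$, only $O(j^22^{t/6})$ are irregular. There are at most two words of length $k$. Summing over $\ell\le j$ gives a contribution within both claimed bounds.

The other two terms affect $z^j$ only if $\ell+2\pi\le j$, and then they contribute $O(\ell^2(1+2^{(j-5\ell)/8}))$. Such words have $\pi\le j/3$, so they number $O(j2^{j/6-k/2})=O(j2^{t/6})$. Moreover, Lemma 4(b) with $q=\ell$ gives
$$\sum_{\ell\ge k}x_\ell2^{(j-5\ell)/8}=O(2^{(j-5k)/8})=O(2^{t/8}).$$
These terms therefore contribute $O(j^32^{t^+/6})$. ∎

Call the length sequence of an $n$-word code *minimal* if no different length sequence of such a code is at most as large in every term. Optimal and dominant sequences are minimal.

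**Theorem 7.** *There are at most $2^{(9/14)\nu^2+O(\nu\log\nu)}$ minimal length sequences.*

*Proof:* For each sequence choose a smallest $X$ for which the $n$ shortest words of $C(X)$ have these lengths. If its order $k$ is finite, then $X$ is reduced. Since $A_j\ge j$ for $2\le j<k$, an order $k>n$ forces $X\subseteq\{0,1\}$.

Let $n$ be large and $3\nu<k\le n$. By Lemma 4(b), an extension of a $k$-word adds at least $k-1$ bits. Any $k$-word other than the $s_i$ and $\bar s_i$ therefore has $h\ge3k-2\ge L_k$. Also $h(s_i)\ge2i-1$. So $X$ consists of words of length 1 and words $s_i,\bar s_i$ with $k\le i\le k+\nu+12$. This gives $n^{O(1)}$ sequences.

For $k\le3\nu$, the sequence is determined by $e_1,\dots,e_{L_k}$. Lemma 6 applies with $K=\nu+12$. The logarithm of the number of possibilities is at most $\int_0^{2K}\psi_K+O(\nu\log\nu)$. ∎

We next show that an approximate description of the $a_j$ suffices for a nearly optimal table.

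**Theorem 8.** *For every sufficiently large integer $E\le\nu$ there is a table which serves every source to within $O(E^42^{-E})$ of its optimal cost and whose size has logarithm at most*
$$E^2\int_0^{2\nu/E}\phi(t)\,dt+O(E\log E).$$
*The implied constants are absolute.*

*Proof:* In this proof $\epsilon=2^{-E}$. Fix a source and a prefix set $X$ for which $C(X)$ is optimal, and let $k$ be its order. Only three sets have infinite order. There are three other cases.

*Case 1: $2^E<k<\infty$.* By complementation assume $s_k\in X$. Let $X^0=X\cap\{0,1\}$, with cumulative counts $A^0_j$, and let $X'=X^0\cup\{s_{k'}\}$, where $2\le k'\le k-c$ and $c$ is a large absolute constant.

For $k\le j<2k-1$ we have $A_j\le A_j^0-1\le A'_j$. For $j\ge2k-1$, Lemmas 4(a) and 3 give
$$A_j\le A^0_j-1+O(2^{j/2-k})\le A^0_j-1+2^{j/2-k'-4}\le A'_j.$$
For $j<k$, the count drops only when $k'\le j<2k'-1$, and then only by one. Since $A_j\ge j$ there, the cost increases by at most
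$$\sum_{k'\le j<\min\{k,2k'\}}p_j.$$
If $k-c\ge2^{1/\epsilon}$, then one of the choices $k'=2^i$, $1\le i\le1/\epsilon$, makes this at most $\epsilon$. Otherwise take the largest $k'\le k-c$ of the form $\lfloor(1+\epsilon)^i\rfloor$. As $p_j\le1/j$, the sum is at most $(k-k')/k'=O(\epsilon)$. This case needs $O(\epsilon^{-2})$ codes.

*Case 2: $3E<k\le2^E$.* Truncate at $k+2E$, which costs $O(\epsilon)$ by Lemma 5(b). Only words of length 1 and words $s_i,\bar s_i$ with $k\le i<k+2E$ remain. This case needs $2^{O(E)}$ codes.

*Case 3: $k\le3E$.* Let $m=k+2E$. Among the prefix sets of order $k$ with all words shorter than $m$, choose one of least cost and, subject to that, of least size. Call it $X$ from now on. It is reduced, and its cost is within $O(\epsilon)$ of optimal by Lemma 5(b). We claim that
$$p_{A_j+1}=O(2^{k-j/2})\ \text{ for all }j,\qquad p_{A_{|\sigma|}+1}=O(E^22^{-\omega(\sigma)})\ \text{ for }\sigma\in X,\ |\sigma|>k.\tag{6}$$

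The first bound follows from $p_i\le1/i$ unless $A_j+1<2^{j/2-k-10}$. In that event $j>k$, and truncation at $j$ raises $A_j$ by Lemma 5(a). It gains at least $p_{A_j+1}$ at $j$ and cannot lower the cost, so Lemma 5(b) gives the bound.

For the second bound delete $\sigma$, which gains $p_{A_{|\sigma|}+1}$ at $|\sigma|$. Write $h=h(\sigma)$. Since $h\le2|\sigma|+1$, there are at most $2\cdot2^{(i-h)/2}$ extensions of $\sigma$ of each length $i\ge h$. By Lemma 5(c), (2) and the first bound, the loss at each $j<m$ is at most $O(E2^{k-h/2})$. By (1) and Lemma 5(a), the losses at $j\ge m$ sum to at most $O(2^{k-h/2})$. This proves (6).

Let $K$ be the maximum of $E$ and the values $\omega(\sigma)$ of the regular words. All $\omega(\sigma)$ are less than $2E$, and $X$ is reduced, so $E\le K\le\min\{2E,\nu+12\}$. Lemma 6 applies with this $K$. Put $J=\min\{L_k,2k+5E\}$ and
$$\omega_j=\max\bigl(\{E,\ j/2-k\}\cup\{\omega(\sigma):\sigma\in X,\ k<|\sigma|<j\}\bigr),\qquad\Delta_j=2^{\omega_j-E}.$$
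The *signature* of $X$ consists of $k$, $K$ and the pairs $(\omega_j,\lfloor a_j/\Delta_j\rfloor)$ for $j\le J$. For each signature which arises from some source, we store the $n$ shortest words of one corresponding code.

We first check that this table is accurate. Let $X'$ be the stored representative for $X$. For $i\le J$ we have $|a_i-a'_i|<\Delta_i$. Either $\Delta_i=1$ and $a_i=a'_i$, or (6) gives $\Delta_ip_{A_{i-1}+1}=O(E^2\epsilon)$. By (2), the losses at $j\le J$ sum to at most $O(E^4\epsilon)$. If $J=L_k$, there is no further loss.

Otherwise $\Delta_J=\epsilon2^{J/2-k}$. Since $5E>24K/11$, Lemma 6 bounds $|e_i|$ and $|e'_i|$ by $O(i^32^{(i-2k)/6})$ for $i>J$. The coefficient of $z^i$ in $1/\Pi$ is $O(2^{i/2})$. Running the recurrence from $J$ therefore gives, for $j>J$,
$$|a_j-a'_j|=O\Bigl(\Delta_J2^{(j-J)/2}+\sum_{i>J}i^32^{(i-2k)/6}2^{(j-i)/2}\Bigr)=O(\epsilon2^{j/2-k}).$$
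Hence $|A_j-A'_j|=O(E\epsilon2^{j/2-k})$. By (1) and Lemma 5(a), the remaining losses sum to at most $O(E\epsilon)$.

We now count signatures. There are $2^{O(E\log E)}$ choices of $k$, $K$ and the $\omega_j$. Fix them and write $j=2k+t$. Since $\Delta_j$ is nondecreasing, the earlier entries of the signature leave $O(1+\bar e_j/\Delta_j)$ choices for $\lfloor a_j/\Delta_j\rfloor$, where $\bar e_j$ is any bound on $|e_j|$ in terms of the fixed data. Up to an additive $O(\log E)$, the logarithm of this number satisfies each of the following bounds.

- It is always at most $\psi_K(t)$.
- For $t>8K/7$ it is at most $(\psi_K(t)+E-\max\{K,t/2\})^+$. Indeed, a regular word with $\omega(\sigma)=K$ has length at most $2k+8K/7$, so $\omega_j\ge K$.
- For $0\le t\le8K/7$ it is at most $\max\{t/4,\min\{t/2,E-t/2\}\}+\omega_{j+1}-\omega_j$. This follows from the second bound of Lemma 6, Lemma 4(a) and (5), since $\min\{t/2,2\omega_{j+1}-3t/2\}\le\omega_{j+1}-t/2$.

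The differences $\omega_{j+1}-\omega_j$ sum to $O(E)$. Let $\kappa=K/E\in[1,2]$ and define
$$G_\kappa(t)=\begin{cases}\psi_\kappa(t),&t\le8\kappa/7,\ \kappa\le11/8,\\ \max\{t/4,\min\{t/2,1-t/2\}\},&t\le8\kappa/7,\ \kappa>11/8,\\ (\psi_\kappa(t)+1-\max\{\kappa,t/2\})^+,&t>8\kappa/7.\end{cases}$$
The logarithm of the number of signatures with this $K$ is at most $E^2\int_0^{2\nu/E}G_\kappa+O(E\log E)$.

For $\kappa=1+s\le11/8$, direct integration gives
$$\int_0^\infty G_\kappa=\frac{9\kappa^2}{14}-\frac{6\kappa(\kappa-1)}7+\frac{\kappa^2}{66}+\frac{(3-2\kappa)^2}6=\frac{127}{154}-\frac{4s(4-9s)}{77}\le\frac{127}{154}.$$
For $\kappa>11/8$ and $t>8\kappa/7$, we have $G_\kappa(t)\le(\min\{t/4+1-\kappa,\ 1+2\kappa-5t/4\})^+$. Consequently
$$\int_0^\infty G_\kappa\le\frac16+\frac{8\kappa^2}{49}+\frac35(2-\kappa)^2\le\frac{241}{294}<\frac{127}{154},$$
where the convex middle expression is checked at $\kappa=11/8$ and $\kappa=2$.

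In both cases $\int_0^\infty G_\kappa\le\int_0^\infty\phi$. Moreover $G_\kappa\ge\phi$ on $[2\kappa,\infty)$, and $2\kappa\le(2\nu+24)/E$. Subtracting the tails gives $\int_0^{2\nu/E}G_\kappa\le\int_0^{2\nu/E}\phi+O(1/E)$. ∎

The upper bound in Theorem 1 follows by taking $E=\lceil\mu+5\log\mu\rceil$. If $E\le\nu$, use Theorem 8. Otherwise $\nu=(1+o(1))\mu$, and we store a code for each sequence counted in Theorem 7.

*Comment:* By (3), replacing a word of length $\ell$ has effects at length $\ell$, near $2\ell$ and near $3\ell$. There are about $2^{\ell/2}$ such words, which explains the pieces $t/2$, $t/4$ and $t/6$ of $\psi_K$. The two decreasing pieces come from longer words with a long periodic prefix. We next show that sources can force all five effects independently.

## 4. Sources Which Require Different Codes

**Theorem 9.** *There is an absolute constant $c$ with the following property. Let $1/\delta\ge100$ be an integer. There is an integer $d$ such that, if $D$ is a sufficiently large multiple of $d$, $K=D/\delta$, $L\in[2K,3K]$ is a multiple of $D$, $n\ge2^{L/2+3}$ and $\epsilon\le2^{-K-2D}$, then*
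$$\log M(n,\epsilon)\ge K^2\Bigl(\int_0^{L/K}\phi(t)\,dt-c\delta\Bigr).$$

*Proof:* There are four parts. We mark certain palindromes, choose weights under which replacing a marked word is almost neutral, use the marked words to generate many codes, and give each code its own source. Implied constants may depend on $\delta$, and limits are taken as $K\to\infty$. For a sequence $W$ and a series $F$, write $\langle W,F\rangle=\sum_jW_j[z^j]F$.

*Part 1: The marked words.* For $s=0,\dots,4$, let $y_s=100^{s+1}$, let $(c_0,\dots,c_4)=(0,0,2,4,1)$, and put
$$B_s^\pm=\{y_s\pm6,\ 3y_s\mp8,\ 9y_s\pm2\}+c_s,\qquad g_s(z)=\sum_{b\in B_s^+}z^{-b}-\sum_{b\in B_s^-}z^{-b}.$$
As in the classical Prouhet–Tarry–Escott problem, $B_s^+$ and $B_s^-$ have equal sums and equal sums of squares. The lowest term of $g_s$ is $z^{-b_s}$, where $b_s=9y_s+2+c_s$. The exponents of $g_0,\dots,g_3$ are even, those of $g_4$ are odd, and $b_1,b_2,b_3$ are distinct modulo 3. Let $\mathcal B_*=\{1,2\}\cup\bigcup_sB_s^-$, and obtain $\mathcal B_s$ from it by changing $B_s^-$ to $B_s^+$.

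Let $I$ be the largest integer with $I\delta\le2/7-2\delta$. Put $d_1=b_4/\delta$, $d_i=\delta^{-7}d_{i-1}$ and $d=d_I$. We use two kinds of *active* lengths.

- A *short* length satisfies $D\le\ell\le K-D$ and $d_1\nmid\ell$. A palindrome of this length has *type* $s\in\{*,0,\dots,4\}$ if $B(\sigma)=\mathcal B_s$.
- *Window $i$*, for $2\le i\le I$, consists of the $\ell$ with $(i-1)D\le2\ell-2K\le(i-\delta)D$. Here type $s$ means $B(\sigma)=\mathcal B_s\cup\{d_i,2d_i,\dots,iD\}$.

At an active length each type has at least $2^{\psi_K(\ell)-2D}$ words. To see this, note that consecutive elements $2\le b<b'$ of $\mathcal B_s$ satisfy $b'\ge2b+33$. Repeated use of Lemma 3, starting from $00$ and with $\beta\le17$, gives at least $2^{\ell/2-b_4-4}$ palindromes with $B(\sigma)=\mathcal B_s$ at each length $\ell\ge2b_4+33$. This settles the short lengths.

For window $i$, take such a palindrome $\theta$ of length $d_i$. It is not a proper power, so it occurs in $\theta\theta$ only at the two ends. Hence $B(\theta^{iD/d_i})$ consists of $\mathcal B_s$ and the positive multiples of $d_i$ below $iD$. By Lemma 3, this power has at least $2^{\ell/2-iD-4}\ge2^{2K-3\ell/2-D-4}$ neighboring palindromes of length $\ell$, all of type $s$.

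Write $N_{\ell,s}$ for the series $N_\sigma$ of a word of length $\ell$ and type $s$. By (3),
$$N_{\ell,s}-N_{\ell,*}=z^{2\ell}g_s(z)-z^{3\ell}g_s(z^2)+\rho_{\ell,s}(z),\tag{7}$$
where $\rho_{\ell,s}$ is the difference of the two values of $-z^{4\ell}R(z)R(z^2)+Q(z)Q(z^2)N(z^4)$. This expression has no terms of degree below $4\ell-3\max B(\sigma)$, which in a window exceeds $3K$. At a short length we have $[z^i]R=O(2^{i/2})$, $[z^i]Q=O(2^{(i+\ell)/2})$, $R(1/2)=O(1)$, $Q(1/2)=O(2^\ell)$ and $N(1/4)=O(2^{-4\ell})$. Thus at every active length
$$[z^j]\rho_{\ell,s}=O(2^{j/2-2\ell})\qquad(j\le L).\tag{8}$$

Call $2K,2K+D,\dots,L$ the *knots*. A *swap length* is an active $\ell\ge4K/7$ outside $(0.7K,0.7K+D)$ for which neither $2\ell$ nor $3\ell$ is within $2b_4$ of a knot. We *mark* the words of type $*$ at all active lengths, those of types 0 and 4 at all swap lengths, and those of types 1, 2 and 3 at swap lengths above $0.7K$. The proper palindromic prefixes of a marked word have inactive lengths below $2K/7$. In particular, no marked word extends another.

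*Part 2: The weights.* Given weights $W_j\ge0$ which vanish for $j\ge L$, the *weight* of a code is $\sum_wW_{|w|}$. Let $V(\sigma)$ be the largest weight of a code consisting of extensions of $\sigma$. Then
$$V(\sigma)=\sum_{\tau\in\mathcal N(\sigma)}\max\{W_{|\tau|},V(\tau)\}.\tag{9}$$
By Lemma 3 and downward induction, $V(\sigma)$ depends only on $|\sigma|$, $B(\sigma)$ and the weights at greater lengths.

**Lemma 10.** *The weights $W_0,W_1,\dots$ can be chosen so that the following hold.*

(a) *The second differences $\gamma_j=W_{j-1}-2W_j+W_{j+1}$ satisfy $\gamma_j\ge2^{-(j/2-K)^+-D/2-2}$ for $1\le j\le L$, and $\sum_j2^{j/2}W_j=O(2^K)$. In particular, $W$ is convex and nonincreasing.*

(b) *$V(\sigma)>W_{|\sigma|}$ whenever $1\le|\sigma|\le K-D$ and $|\sigma|$ is inactive.*

(c) *$V(\tau)\le W_{|\tau|}$ whenever $\tau\in\mathcal N(\sigma)$ for a marked $\sigma$ with $|\sigma|\ge4K/7$.*

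(d) *The sum $\xi$ of $|V(\sigma)-W_{|\sigma|}|$ over all marked words is $O(K2^{-K/20})$.*

*Proof:* Put
$$U_j=\sum_{\text{knots }\lambda}2^{K-\lambda/2}\bigl((\lambda-j)^+\bigr)^2,\qquad\Gamma=\sum_{j\ge0}2^{\lceil j/2\rceil}U_j,$$
$$f_i(j)=\sum_{b\in\{d_i,2d_i,\dots,iD\}}\bigl((2K-2j+b)^+\bigr)^2 .$$
Then $U_j=O(\min\{K^2,2^{K-j/2}\})$ and $\Gamma=\Theta(2^K)$. The terms with $j<2K-D$ contribute $o(\Gamma)$ to $\Gamma$. We start from
$$\hat W_j=\max\{U_j,\ \Gamma2^{-j}-1,\ f_2(j),\dots,f_I(j)\},$$
which equals $U_j$ for $j\ge8K/7-D$.

The second difference of a maximum at $j$ is at least that of a function attaining the maximum at $j$. So the second difference of $\hat W$ is at least $1/2$ for $j\le2K$, and at least $2^{K-j/2-D/2}$ for $2K<j\le L$. In window $i$ we have $\hat W_\ell=f_i(\ell)$. Indeed, there $f_i(\ell)\ge\delta^6K^3/(3d_i)$, while $f_{i'}(\ell)$ vanishes for $i'<i$ and is at most $K^3/d_{i'}$ for $i'>i$. We obtain $W$ by three adjustments.

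First, $U$ is a quadratic polynomial between knots. At a swap length it therefore annihilates the first two terms of (7). By (8),
$$\langle U,N_{\ell,s}-N_{\ell,*}\rangle=O(K2^{K-2\ell}).\tag{10}$$
We add a sequence $\eta$, supported on $[8K/7-b_4,\,1.4K]$, such that $\langle\eta,z^{2\ell}g_s\rangle$ cancels (10) for $s\in\{0,4\}$ and all swap lengths $\ell\le0.7K$. At the other $\ell\in[4K/7,0.7K]$ we prescribe the value zero.

The equations for $s=0$ and $s=4$ involve positions of opposite parity. Each system is a fixed linear recurrence with right sides $O(K2^{-K/7})$. Factor it over $\mathbb C$ into recurrences $u_{\ell+1}-\zeta u_\ell=v_\ell$. Solve each forward if $|\zeta|\le1$ and backward otherwise, which enlarges the maximum norm by a factor $O(K)$. Taking real parts gives $\max|\eta_j|\le K^{O(1)}2^{-K/7}=o(1)$.

Second, for $\ell$ in window $i$ set $W_\ell=\langle U,N_{\ell,*}\rangle$. The series $N_{\ell,*}$ is bounded coefficientwise by $z^{2\ell}R$, and the two agree below degree $3\ell-2iD>2K$. So the knot $2K$ contributes exactly $f_i(\ell)$ to $W_\ell$. The other knots contribute $O(K^32^{-D/2}+K2^{K-\ell})$. This adjustment is also $o(1)$.

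Third, proceed downward from $\ell=K-D$ to $0$. If $\ell$ is active, set $W_\ell=V(\sigma)$ for a word $\sigma$ of length $\ell$ and type $*$. Otherwise set $W_\ell=0.95\,\Gamma2^{-\ell}$.

For any palindrome $\sigma$ of length $1\le\ell\le K-D$, consider its extensions of lengths $j\ge2K-D$ which have no proper palindromic prefix of length at least $2K-D$. They form a code. By Lemma 4(b) with $k=2$, this code omits only $O(2^{(j-2K+D)/2})$ of the $2^{\lceil j/2\rceil-\ell}$ extensions of length $j$, a fraction $O(2^{-D/2})$. Hence $V(\sigma)\ge(1-o(1))\Gamma2^{-\ell}$, which proves (b).

For type $*$ at a short length, we may assume inductively that $W_j\le2\Gamma2^{-j}+O(K^3)$ for $j>\ell$. Since $W_j=U_j$ for $j>1.4K$,
$$V(\sigma)\le\langle W,z^{2\ell}R\rangle\le\Gamma2^{-\ell}+O\bigl(\Gamma2^{-2\ell}+K^32^{0.7K-\ell}+K^3\bigr)=(1+o(1))\Gamma2^{-\ell}.$$
Thus $W_j/(\Gamma2^{-j})\in[0.95,1.05]$ for $j\le K-D+2$, and $\gamma_j\ge\Gamma2^{-j}/4$ for $j\le K-D+1$. All other changes are $o(1)$ and occur at $j\le1.4K$. This proves the bound on $\gamma_j$. The same upper estimates for $W_j$ give the rest of (a).

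For (c), let $\ell=|\sigma|$ and $j=|\tau|$. We may assume $j<L$. With $R$ belonging to $\sigma$,
$$V(\tau)\le W_{2j-\ell}+\langle W,z^{2j}R\rangle\le W_j-\gamma_{j+1}+\langle W,z^{2j}R\rangle.$$
In window $i$ the last term vanishes, since $j\ge2K-D$ and $2j-iD>3K$. At a short length it is $O(K2^{K-j})$ with $j\ge8K/7-b_4$, which is less than $\gamma_{j+1}$ by (a).

By (c) and (9), $V(\sigma)=\langle W,N_\sigma\rangle$ for marked words of length at least $4K/7$. The three adjustments therefore give $V(\sigma)=W_{|\sigma|}$ for type $*$ and for all marked words of length at most $0.7K$. For the remaining words the difference is bounded by (10). Thus $\xi=O(\sum_{\ell>0.7K}K2^{K-3\ell/2})$, which is (d). ∎

*Part 3: The codes.* Choose any set of marked words. Starting from $\{0,1\}$, replace a marked word $\sigma$ by $\mathcal N(\sigma)$ if it was chosen, and replace an unmarked word if $V(\sigma)>W_{|\sigma|}$. Words of length at least $L$ are never replaced, so the process ends. By Lemma 10(b) it reaches every marked word. By (9) and induction, the weight of the resulting code is within $\xi$ of the largest weight of any code.

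No marked word extends another, so the effects of the choices on $C(z)$ add. The effect of a word depends only on its length and type. At a swap length it is $N_{\ell,s}-z^\ell$, by Lemma 10(c). Initially choose half of the marked words of each length and type, rounding down. We modify this choice by *moves*. A move *at $j$* changes $C(z)$ by $\pm z^j$ plus terms of higher degree. There are three kinds.

1. Choosing one more word of type $*$ and length $\ell$ is a move at $\ell$.

2. An *$s$-swap* at a swap length $\ell$ chooses one more word of type $s$ and one fewer of type $*$. Its effect is (7). For $s=0$ and $s=4$ this is a move at $2\ell-b_s$, and these positions have opposite parity.

3. For $s\le3$ write $g_s(z)=\hat g_s(z^2)$. Fix $s\in\{1,2,3\}$, and suppose that all integers in $[\ell-b_s/2,\ell]$ are short swap lengths above $0.7K$. At each length $\ell+i$, perform the $s$-swap $[z^i]\hat g_0$ times and the $0$-swap $-[z^i]\hat g_s$ times, where a negative number means the reverse operation. The first terms of (7) cancel. What remains is
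$$z^{3\ell}\bigl(\hat g_s(z^3)\hat g_0(z^4)-\hat g_0(z^3)\hat g_s(z^4)\bigr)$$
plus terms of degree at least $4\ell-O(1)$. Since $b_s>b_0$, this is a move at $3\ell-2b_s-3b_0/2$. The three values of $s$ cover all residues modulo 3.

For $j<L$, use the first kind when $j\le8K/7$, the second when $8K/7<j\le24K/11$, and the third when $j>24K/11$. A move can be unavailable only because it needs a length of one of the following kinds:

- a multiple of $d_1$, where we recall that $b_4/d_1=\delta$;
- a length in a gap between windows;
- a length within $2D$ of $0$, $0.7K$, $K$ or $8K/7$;
- one of the $O(1)$ lengths excluded by the knots.

So there is a move at all but $c'\delta K$ positions $j<L$, where $c'$ is absolute.

The move at $j$ uses $O(1)$ words, of lengths $\ell=j$, $j/2+O(1)$ or $j/3+O(1)$ according to its kind. In each of the three ranges, $\psi_K(\ell)=\psi_K(j)+O(1)$. Each length is used by $O(1)$ moves. By the count in Part 1, we can therefore apply all the moves independently, using the move at $j$ up to $2^{\psi_K(j)-3D}$ times.

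Let the number of applications be a multiple of $\Delta_j=\lceil2^{(j/2-K)^+}\rceil$. Since $\psi_K(j)-(j/2-K)^+=K\phi(j/K)$ for $j\le3K$, we obtain a family $\mathcal F$ of codes with
$$\log|\mathcal F|\ge K^2\Bigl(\int_0^{L/K}\phi-c\delta\Bigr)$$
for an absolute constant $c$. For two members $C,\tilde C$, let $j<L$ be the first position at which the numbers of applications differ. Then
$$|A_j-\tilde A_j|\ge\Delta_j.\tag{11}$$

*Part 4: The sources.* Let $C\in\mathcal F$, and let $l_1\le\dots\le l_n$ be its $n$ shortest lengths. These include all of its words of length at most $L$, because $n\ge2^{L/2+3}$. Put
$$v_i=\tfrac12(W_{l_i-1}-W_{l_i+1}),\qquad Z=\sum_iv_i,\qquad p_i=v_i/Z.$$
Since $C$ has positive weight, $Z>0$. By Lemma 10(a), $Z=O(2^K)$ and the $p_i$ are nonincreasing.

Let $\gamma_j^*=\frac12\min\{\gamma_j,\gamma_{j+1}\}$. Convexity gives
$$v_i\ge W_j-W_{j+1}+\gamma^*_j\quad(j\ge l_i),\qquad v_i\le W_j-W_{j+1}-\gamma^*_j\quad(j<l_i).$$
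Let $C'$ be any $n$-word code. Summing these inequalities over the $j$ between $l_i$ and $l'_i$ yields
$$v_i(l_i'-l_i)\ge W_{l_i}-W_{l'_i}+\sum_{\min\{l_i,l'_i\}\le j<\max\{l_i,l'_i\}}\gamma_j^*.$$
Now sum over $i$. Each $j<L$ occurs at least $|A_j-A'_j|$ times, and the weight of $C'$ exceeds that of $C$ by at most $\xi$. If $C'$ is within $\epsilon$ of optimal for this source, it follows that
$$\gamma_j^*|A_j-A'_j|\le\epsilon Z+\xi\qquad(1\le j<L).$$

Suppose that one code were within $\epsilon$ of optimal for the sources of two members of $\mathcal F$. At the position $j$ in (11) we would have
$$2^{-D/2-4}\le\gamma_j^*\Delta_j\le2(\epsilon Z+\xi)=O(2^{-2D}+K2^{-K/20}),$$
which is false for large $K$. Hence $M(n,\epsilon)\ge|\mathcal F|$. ∎

To finish the proof of Theorem 1, fix $\delta$. Take the largest multiple $D$ of $d$ with $K+2D\le\mu$, and the largest multiple $L$ of $D$ with $L\le\min\{3K,2\nu-6\}$. For large $\mu$, Theorem 9 applies with $K\ge(1-3\delta)\mu$ and $L/K\ge\min\{3,2\nu/\mu\}-2\delta$. Since $\delta$ can be arbitrarily small, the lower bound follows.

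Corollary 2(a) follows from Theorem 1 because $M(n,\epsilon)$ is finite and nonincreasing in $\epsilon$. For (b), a table with one code for each dominant sequence serves every source exactly, by summation by parts. A table with one code for each optimal sequence does so too, where sources with zero probabilities are handled by continuity. Both numbers therefore lie between $M(n,0)$ and the bound of Theorem 7.

## Appendix

We show that ordinary binary prefix condition codes admit no table of bounded size. For $1\le r\le\log n$, consider the source which is uniform on the first $2^r$ symbols. Its optimal cost is at most $r+1$. In any prefix condition code the first $2^{r-1}$ words have average length at least $r-1$. So in a code within $\epsilon$ of optimal, the words of ranks $2^{r-1}+1,\dots,2^r$ have average length at most $r+3+2\epsilon$. By convexity their Kraft sum is at least $2^{-4-2\epsilon}$.

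These sets of ranks are disjoint, so one code serves at most $2^{4+2\epsilon}$ values of $r$. The table must therefore contain at least $2^{-4-2\epsilon}\lfloor\log n\rfloor$ codes. This is the same obstruction that makes the minimax redundancy for ordered probabilities unbounded [8], [9].
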